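# Sharp Scenario Evaluation Bounds for Piecewise Linear Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

We count the scenario evaluations needed to solve a sample average approximation (SAA) problem with $n$ independent convex piecewise linear costs in dimension $p$. An evaluation returns an active affine piece of one scenario at one feasible decision. We assume a bounded number of pieces, sub-Gaussian slopes, bounded conditional densities, and an expected cost that is smooth and strongly convex near an interior minimizer. For $7\le p=o(n/\log^6n)$, the smallest optimization error that $cn$ evaluations can guarantee has order $(p/n)^{1/2}$ when $0<c<1$ and $(p/n)^{3/4}$ when $1<c<2$. The accuracy $O(p\log n/n)$, previously obtained with $O(n\log n)$ evaluations, is attainable for every $c>2$ and for no $c<2$. Finding an exact SAA solution with high probability takes asymptotically two evaluations per scenario when $p=o(\log n)$, and three when $\log n\ll p\ll n^{1/3}/\log n$. The lower bounds hold for all adaptive randomized methods, even when the scenario distribution is known.

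## 1 Introduction

Decomposition methods for stochastic programs learn about a scenario by solving its second-stage problem at a trial decision. Each solve returns one affine piece of the scenario cost. We ask how many solves per scenario are needed to minimize the sample average.

Chen et al. (2026) prove that constant-step subgradient methods come within $O(a_n)$ of an SAA solution after $O(n\log n)$ evaluations, where $a_n=p\log n/n$. We determine how far this count can be reduced under their assumptions for piecewise linear costs. For $7\le p=o(n/\log^6n)$, the answers are as follows.

| Goal | Further restriction | Evaluations per scenario |
|---|---|---|
| Error $o(\sqrt{p/n})$ | none | 1 |
| Error $O(a_n)$ | none | 2 |
| Exact solution | $p=o(\log n)$ | 2 |
| Exact solution | $\log n\ll p\ll n^{1/3}/\log n$ | 3 |

An entry $k$ has the following meaning for every $\varepsilon\in(0,1)$. Some method meets the goal with high probability using $(k+\varepsilon)n$ evaluations. On a Gaussian instance that depends on $\varepsilon$, every method using $(k-\varepsilon)n$ evaluations fails with high probability.

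The upper bounds use screening. If a convex cost returns the same piece at two decisions, it is affine on the segment between them. A randomly oriented segment that passes close to the solution detects almost every nearby kink, even though it explores only one of the $p$ dimensions. The few scenarios with a detected kink can then be evaluated many times.

The lower bounds show that these segments cannot be placed accurately enough. Scenarios still awaiting their second evaluation leave the solution uncertain, and this uncertainty limits the placement of the current segment. A method can reduce its effect by using segments of many different lengths, but it gains at most a factor of order $\log n$. Two evaluations per scenario therefore overlook at least a constant multiple of $p/\log n$ relevant pieces. A method with geometrically decreasing lengths achieves this gain when $p=o(\log n)$, which locates the transition in the table.

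A sharp count of this kind is classical for the median, where $3n/2+o(n)$ comparisons are sufficient and necessary on average (Floyd and Rivest, 1975; Cunto and Munro, 1989). Portnoy and Koenker (1997) use a pilot estimate to set aside most observations in quantile regression, and Chernozhukov et al. (2022) extend their procedure. We borrow the pilot and the screening idea. Those methods read the location of each kink from the data, whereas ours must detect it through evaluations. Song and Luedtke (2015) group the scenarios of a two-stage program by their dual solutions and obtain finite convergence.

Attaining statistical accuracy in about one pass is well known for smooth problems (Polyak and Juditsky, 1992; Frostig et al., 2015), so the first row is the expected baseline. Our main contribution lies in the other three rows and in the barrier $(p/n)^{3/4}$ below $2n$ evaluations. For general convex Lipschitz sums, Dong et al. (2022) attain high accuracy with $np$ evaluations up to logarithmic factors. The finite-sum lower bounds of Agarwal and Bottou (2015) and Woodworth and Srebro (2016) concern worst-case components and orders of growth. Our bounds concern independent scenarios and identify the leading constant.

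### 1.1 Organization and notation

Section 2 defines the model. Section 3 states the lower bounds, and Section 4 gives methods that attain them. Appendices A–C contain the proofs.

The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathbb B(x,r)$ is a closed ball. Projection onto a closed convex set $\mathcal C$ is denoted by $\Pi_{\mathcal C}$, and $x_n\ll y_n$ means $x_n=o(y_n)$. Throughout,
$$d_n=\sqrt{p/n},\qquad a_n=p\log n/n,\qquad p(\log n)^6=o(n).$$
Positive constants $c,C$ may change between occurrences and never depend on $n$ or $p$.

## 2 Problem and regularity conditions

### 2.1 Scenario costs and evaluations

Let $Q_1,\dots,Q_n$ be independent copies of the random function
$$Q(\theta)=\max_{1\le j\le K}\{\alpha_j+\beta_j^{\rm T}\theta\},$$
and let $\mathcal L=n^{-1}\sum_iQ_i$ on $\Theta\subseteq\mathbb R^p$. The expected objective is $\bar{\mathcal L}(\theta)=\mathbb E\{Q(\theta)-Q(0)\}$, with minimizer $\theta^*$ over $\Theta$. An *SAA solution* minimizes $\mathcal L$ over $\Theta$, and $\hat\theta$ is the SAA solution of least norm. The *error* of a decision is its distance from the set of SAA solutions.

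**Assumption 1.** The number $K$ and all constants below are independent of $n$ and $p$.

(i) Each $v^{\rm T}\beta_j$ with $|v|=1$ has sub-Gaussian norm at most $C_\beta$. For $j\ne j'$, the conditional density of $\alpha_j-\alpha_{j'}$ given $\beta_j-\beta_{j'}$ is at most $C_\rho$.

(ii) The set $\Theta$ is closed and convex, and $\mathbb B(\theta^*,2R)\subseteq\Theta\subseteq\mathbb B(0,C_\Theta)$ for some $R>0$. On $\mathbb B(\theta^*,2R)$, the Hessian of $\bar{\mathcal L}$ is $C_H$-Lipschitz and its eigenvalues are at least $m_H>0$.

This is the setting of Corollary 3 of Chen et al. (2026), who explain its application to two-stage linear programs with fixed recourse.

An *evaluation* of scenario $i$ at $\theta\in\Theta$ returns the first affine piece that attains $Q_i(\theta)$. Write $g_i(\theta)$ for its slope and $G=n^{-1}\sum_ig_i$. A *method* chooses evaluations adaptively, may randomize, and returns $\tilde\theta\in\Theta$. It knows $\Theta$ and the constants in Assumption 1. Only evaluations are counted. Probabilities refer to both the sample and the method's randomization.

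### 2.2 Subgradient increments

We use one result of Chen et al. (2026, Theorem 3, Corollary 3 and its proof). Under Assumption 1, $\nabla\bar{\mathcal L}$ is $C$-Lipschitz on $\Theta$. Moreover, with probability at least $1-Cn^{-cp}$,
$$|s-s'-\nabla\bar{\mathcal L}(\theta)+\nabla\bar{\mathcal L}(\theta')|\le C\{\sqrt{|\theta-\theta'|a_n}+a_n\}\tag{1}$$
for all $\theta,\theta'\in\Theta$ and all subgradients $s\in\partial\mathcal L(\theta)$, $s'\in\partial\mathcal L(\theta')$.

Put $H=\nabla^2\bar{\mathcal L}(\theta^*)$ and define the Newton map $\Psi(\theta)=\theta-H^{-1}G(\theta)$.

**Lemma 1.** *Under Assumption 1 there are $C,\eta>0$ and $q\in(0,1)$ with the following property. For each $\delta>0$, there are $M_0$ and, for large $n$, a sample event $\mathcal E$ of probability at least $1-\delta$ on which every SAA solution $\bar\theta$ satisfies $|\bar\theta-\theta^*|\le M_0d_n$. On this event, with $D=|\theta-\bar\theta|$,*
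$$|G(\theta)|\le C(D+a_n),\qquad|\theta-\eta G(\theta)-\bar\theta|^2\le q^2D^2+Ca_n^2\qquad(\theta\in\Theta),\tag{2}$$
$$|\Psi(\theta)-\bar\theta|\le C\{\sqrt{Da_n}+a_n+D(D+M_0d_n)\}\qquad(|\theta-\theta^*|\le2R).\tag{3}$$

## 3 Lower bounds

The hard instance charges for consumption in excess of a random capacity:
$$Q(\theta)=\max\{0,Z^{\rm T}\theta-Y\},\qquad Z\sim\mathcal N(0,I_p),\quad Y\sim\mathcal N(y_0,1),\quad\Theta=\mathbb B(0,1),\tag{4}$$
where $Y$ and $Z$ are independent. Let $\varphi$ be the standard normal density and $s=(1+|\theta|^2)^{1/2}$. Then $\nabla\bar{\mathcal L}(\theta)=\theta\varphi(y_0/s)/s$. Assumption 1 therefore holds with $K=2$, $\theta^*=0$, $H=\varphi(y_0)I_p$, and constants depending only on $y_0$.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is $y_0$ such that the following holds for (4) when $7\le p=o(n/\log^6n)$. For every $\delta>0$ there is $c>0$ such that, for large $n$:*

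(i) *Every method with at most $(1-\varepsilon)n$ evaluations has error at least $c(p/n)^{1/2}$ with probability at least $1-\delta$.*

(ii) *Every method with at most $(2-\varepsilon)n$ evaluations has error at least $c(p/n)^{3/4}$ with probability at least $1-\delta$.*

(iii) *If $p/\log n\to\infty$, every method with at most $(3-\varepsilon)n$ evaluations returns an SAA solution with probability at most $\delta$.*

*These statements include methods that know the distribution in (4).*

Part (iii) requires more than the existence of overlooked pieces. The SAA solution is a vertex with a full-dimensional subdifferential, which might absorb the missing slopes. Proposition 1 in Appendix B rules this out by showing that the subdifferential is thin, even after a few directions chosen by the method are discarded.

**Remark 1.** The Hessian $H$ has condition number one, so poor conditioning plays no part in Theorem 1. The access model does matter. The theorem does not cover a method that reads $(Y_i,Z_i)$ directly or evaluates scenarios outside $\Theta$.

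## 4 Screening methods

### 4.1 Approximate solutions

The basic subroutine takes a closed convex set $\mathcal C\subseteq\Theta$, a set $F$ of *flagged* scenarios, and stored slopes $c_i$ for $i\notin F$. From any $\theta_0\in\mathcal C$, it makes $T=\lceil C\log n\rceil$ updates $\theta_t=\Pi_{\mathcal C}\{\theta_{t-1}-\eta\hat G_t(\theta_{t-1})\}$, where
$$\hat G_t(\theta)=\frac1n\sum_{i\in F}g_i(\theta)+\frac1n\sum_{i\notin F}c_i+\frac1{b_t}\sum_{j\le b_t:\ i_j\notin F}\{g_{i_j}(\theta)-c_{i_j}\}.\tag{5}$$
The indices $i_j$ are drawn afresh and uniformly from $\{1,\dots,n\}$, and $b_t=\lceil\varepsilon n(1-q)q^{T-t}\rceil$. This combines the control variates of Johnson and Zhang (2013) with growing batches as in Friedlander and Schmidt (2012). Below, $u_1,\dots,u_n$ are independent $\mathcal N(0,I_p/p)$ directions drawn by the method.

> **Algorithm 1.** Screening around a pilot decision
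>
> **Input:** $k\in\{0,1,2\}$, $\varepsilon$, and a constant $M$.
>
> 1. Run the subroutine with $\mathcal C=\Theta$, $F=\emptyset$ and $c_i=0$ to obtain $z_0$. Stop if $k=0$.
> 2. If $k=1$, set $c_i=g_i(z_0)$ for every $i$.
> 3. If $k=2$, evaluate each scenario $i$ at $z_0\pm ru_i$, where $r=\varepsilon/\log n$. Put $i$ in $F$ if the answers differ. Otherwise let $c_i$ be their common slope.
> 4. Run the subroutine with $\mathcal C=\Theta\cap\mathbb B(z_0,Md_n)$ to obtain $z_k$.
>
> **Output:** $z_k$.

**Theorem 2.** *Suppose Assumption 1 holds and $p=o(n/\log^6n)$. For $\varepsilon,\delta\in(0,1)$ and $k\in\{0,1,2\}$, there are a constant $C$ and a method with at most $(k+\varepsilon)n$ evaluations such that, for large $n$, with probability at least $1-\delta$,*
$$|\tilde\theta-\hat\theta|\le\begin{cases}C(p/n)^{1/2},&k=0,\\C(p/n)^{3/4},&k=1,\\Ca_n,&k=2.\end{cases}$$

The first two bounds match Theorem 1 with no logarithmic loss. The third gives the accuracy of Chen et al. (2026) with the smallest possible leading constant.

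### 4.2 Exact solutions

The method with three evaluations per scenario continues from $z_2$ and evaluates every unflagged scenario at the single decision $2z_2-z_0$. It then applies a cutting-plane procedure to the flagged scenarios, as described in Lemma 7.

In low dimension, the third evaluation can be avoided. Split the scenarios into $L=\lfloor(\log_2n)/100\rfloor$ fixed groups $I_1,\dots,I_L$, each of size at most $2n/L$, and put $r_s=2^{-L-s}$.

> **Algorithm 2.** Screening at several radii
>
> **Input:** $\varepsilon$ and the pilot $z_0$ from Algorithm 1.
>
> 1. Let $G'$ average $g_i$ over the first $\lceil n^{0.9}\rceil$ scenarios. Form $\hat H$ with columns $\{G'(z_0+he_j)-G'(z_0)\}/h$, where $h=n^{-0.3}$.
> 2. For every $s$ and $i\in I_s$, evaluate $i$ at $x_i=z_0+r_su_i$. Draw independent Bernoulli$(\varepsilon)$ marks $\chi_i$, and evaluate $i$ at $z_0$ if $\chi_i=1$. Set $c_i=g_i(x_i)+(\chi_i/\varepsilon)\{g_i(z_0)-g_i(x_i)\}$ and $F=\emptyset$.
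> 3. For $s=1,\dots,L$, set $w_s=z_0-\hat H^{-1}n^{-1}\sum_{i=1}^nc_i$ and evaluate each $i\in I_s$ at $2w_s-x_i$. If the answer agrees with that at $x_i$, reset $c_i=g_i(x_i)$. Otherwise add $i$ to $F$ and reset $c_i=g_i(z_0)$.
> 4. Apply the procedure of Lemma 7 with center $w_1$ and radius $n^{-0.504}$.
>
> **Output:** The decision returned in line 4.

The groups are processed in decreasing order of radius. When group $s$ is reached, only the groups with radius at most $r_s$ still contribute appreciable noise to $w_s$.

**Theorem 3.** *Suppose Assumption 1 holds, and let $\varepsilon,\delta\in(0,1)$. For large $n$, there is a method that returns $\hat\theta$ with probability at least $1-\delta$ and uses at most*

(i) *$(3+\varepsilon)n$ evaluations if $p=o(n^{1/3}/\log n)$;*

(ii) *$(2+\varepsilon)n$ evaluations if $p=o(\log n)$.*

Since $a_n\ll(p/n)^{3/4}\ll(p/n)^{1/2}$, Theorems 1–3 give all four rows of the table in Section 1.

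## 5 Conclusion

Under Assumption 1 and the stated dimension conditions, the cost of reaching accuracy $O(a_n)$ falls from $O(\log n)$ evaluations per scenario to two, and it can fall no further. Exact solution costs two or three evaluations per scenario, with the change occurring at dimension of order $\log n$.

We have not determined the cost of exact solution when $p\asymp\log n$, or given a matching upper bound beyond $p=o(n^{1/3}/\log n)$. For $p\gg\log n$ and budgets between $2n$ and $3n$, we show that the best error is nonzero and $O(a_n)$, but do not identify its order. Our constants depend on $K$, and the exact methods succeed with high probability without certifying optimality.

## Appendix A. Consequences of the increment bound

*Proof of Lemma 1.* Let $\theta'\in\mathbb B(\theta^*,R)$, $\theta\in\Theta$ and $D=|\theta-\theta'|$. Convexity along the segment and Assumption 1(ii) give
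$$\langle\nabla\bar{\mathcal L}(\theta)-\nabla\bar{\mathcal L}(\theta'),\theta-\theta'\rangle\ge m_H\min\{R,D\}D\ge\mu D^2\tag{6}$$
for a constant $\mu>0$. An SAA solution $\bar\theta$ has a subgradient $s$ with $\langle s,\bar\theta-\theta^*\rangle\le0$. Thus (1) and (6) give $|\bar\theta-\theta^*|\le C\{|G(\theta^*)|+a_n\}$. The vector $G(\theta^*)$ averages independent mean-zero terms, so $\mathbb E|G(\theta^*)|^2\le Cp/n$. Markov's inequality gives the localization.

Let $\mathcal E$ be the intersection of this event with (1). For large $n$, every $\bar\theta$ is then interior, and (1) applies with $\theta'=\bar\theta$ and $s'=0$. This gives the first bound in (2). Together with (6) and Young's inequality, it also gives $\langle G(\theta),\theta-\bar\theta\rangle\ge\mu D^2/2-Ca_n^2$. Expanding the square with a small constant $\eta$ proves the second bound. Finally, the Lipschitz Hessian gives
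$$|\nabla\bar{\mathcal L}(\theta)-\nabla\bar{\mathcal L}(\bar\theta)-H(\theta-\bar\theta)|\le C_HD(D+M_0d_n),$$
and (3) follows from (1). ∎

## Appendix B. Lower bounds

This appendix concerns (4). By conditioning on its random seed, we may take the method to be deterministic. All bounds below are uniform over methods.

### B.1 Auxiliary results

Scenario $i$ is *positive* at $y$ if $Z_i^{\rm T}y>Y_i$ and *tight* if equality holds. Thus $nG(y)$ is the sum of $Z_i$ over the scenarios that are positive at $y$. An evaluation reveals $(Y_i,Z_i)$ if the scenario is positive and returns zero otherwise.

A *transcript* is the record of evaluations made by a method. A scenario is *hidden* if the transcript has not revealed it, and $S_i$ denotes the set of decisions at which it has been evaluated. Given the transcript, the hidden scenarios are independent, and scenario $i$ has its original law conditioned on $Z_i^{\rm T}x\le Y_i$ for all $x\in S_i$. This follows by induction, since each evaluation is determined by the past and tests only one scenario.

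The conditional probability that a hidden scenario is positive at $y$ is therefore at least $\pi(y;S_i)$, where
$$\pi(y;S)=\mathbb P\{Z^{\rm T}y>Y,\ \text{and }Z^{\rm T}x\le Y\text{ for all }x\in S\}.$$
This quantity decreases as $S$ grows.

**Lemma 2.** *Let $x,x',y\in\Theta$ with $y\ne x$, and let $h$ be the distance from $y$ to a line containing $x$ and $x'$. For some $c>0$ depending only on $y_0$,*
$$\pi(y;\emptyset)\ge c,\qquad\pi(y;\{x\})\ge c|y-x|,\qquad\pi(y;\{x,x'\})\ge ch^2/|y-x|.$$

*Proof.* The first probability is at least $\mathbb P(Y<0)/2$. For the third, assume $h>0$ and put $r=|y-x|$. Write $y-x=hw-sv$ and $y-x'=hw-s'v$ with $v,w$ orthonormal, choosing the sign of $v$ so that $s'\le0$. Note that $|s|\le r$ and $h\le r\le2$.

Require $Z^{\rm T}w\in[2,3]$, $Z^{\rm T}v\in[0,h/r]$, and $|Z^{\rm T}y_\perp|\le1$, where $y_\perp$ is the component of $y$ orthogonal to $v,w$. These independent events have joint probability at least $ch/r$. They imply $Z^{\rm T}(y-x)\ge h$, $Z^{\rm T}(y-x')\ge h$ and $|Z^{\rm T}y|\le5$. The further event $Y\in[Z^{\rm T}y-h,Z^{\rm T}y)$ has conditional probability at least $ch$. This proves the third bound. Taking $x'=x$ and a line orthogonal to $y-x$ gives the second. ∎

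**Lemma 3.** *Let $p\ge7$. Let $\mathcal G$ be generated by a transcript, and let $y\in\Theta$ and the line $A$ be $\mathcal G$-measurable. Let $J$ be the set of hidden scenarios with $|S_i|\le2$, and put $\Lambda=\sum_{i\in J}\pi(y;S_i)$. Let $m$ count the members of $J$ that are positive at $y$.*

(i) *We have $\mathbb P(m\le\Lambda/2\mid\mathcal G)\le e^{-\Lambda/8}$.*

(ii) *There is a $\sigma$-field $\mathcal G'\supseteq\mathcal G$ that determines $m$ and a subspace $V$ of codimension at most five. Given $\mathcal G'$, the vector $nG(y)$ is Gaussian with covariance at least $(m/2)\Pi_V$.*

(iii) *For $0<\kappa<1/80$,*
$$\mathbb P\{\operatorname{dist}(\Psi(y),A)^2\le\kappa p\Lambda/n^2\mid\mathcal G\}\le e^{-\Lambda/8}+(80\kappa)^{p/14}.$$

*Proof.* Part (i) is Chernoff's bound. For $i\in J$, let $E_i=\operatorname{span}(S_i\cup\{y\})$, which has dimension at most three. Form $\mathcal G'$ by revealing all scenarios outside $J$, together with $Y_i$ and $\Pi_{E_i}Z_i$ for $i\in J$. These variables decide both the constraints imposed by the transcript and positivity at $y$. The remaining components of the $Z_i$ are independent standard Gaussians on $E_i^\perp$.

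The conditional covariance of $nG(y)$ is thus $mI_p-\sum\Pi_{E_i}$, where the sum runs over the $m$ positive members of $J$. The subtracted matrix has trace at most $3m$, so at most five of its eigenvalues exceed $m/2$. This proves (ii).

For (iii), project onto the subspace of $V$ orthogonal to the direction of $A$. Its dimension $\nu$ is at least $p-6\ge p/7$, and $A$ projects to a point. Since $\varphi(y_0)\le1$, the projection of $\Psi(y)$ has covariance at least $\Lambda I_\nu/(4n^2)$ when $m>\Lambda/2$. It is the sum of an isotropic Gaussian with this covariance and an independent vector. Among balls of a given radius, the centered one has the largest isotropic Gaussian measure. The conditional probability in question is therefore at most
$$\mathbb P(\chi^2_\nu\le28\kappa\nu)\le(28e\kappa)^{\nu/2}\le(80\kappa)^{p/14}.\qquad∎$$

### B.2 The optimal vertex

Let $\mathcal V$ be the event that the minimum of $\mathcal L$ over $\mathbb R^p$ is positive. On $\mathcal V$, every minimizer has a nonempty set of positive scenarios, and the sum of their slopes lies in the span of the tight slopes.

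Almost surely, no nonempty sum of the $Z_i$ lies in the span of fewer than $p$ others, and no decision has more than $p$ tight scenarios. Every minimizer on $\mathcal V$ is then a vertex with exactly $p$ tight scenarios. Since the minimizers form a convex set, there is only one. Let $\hat X$ be the invertible matrix whose rows are its tight slopes. For invertible $X$, define
$$\tau(X)=\min\{\|\Pi_VX^{-1}\|_F^2:\operatorname{codim}V\le5\}.$$

**Proposition 1.** *For $p\ge8$, we have $\mathbb E[1_{\mathcal V}/\tau(\hat X)]\le48/\lfloor(p-2)/6\rfloor$.*

The proof uses the change of variables behind the finite-sample density of Koenker and Bassett (1978). It also uses a block form of the identity between inverse norms and column distances, familiar from Tao and Vu (2010).

*Proof.* **Step 1. Change of variables.** Fix a set $B$ of $p$ scenarios. Let $X$ have rows $Z_i^{\rm T}$, $i\in B$, and let $\rho$ be the density of $Y_B$. For fixed $\theta$, consider $-\sum_{i\notin B}Z_i1\{Z_i^{\rm T}\theta>Y_i\}$. Its law, restricted to the event that some indicator is nonzero, has a density $\omega_\theta$.

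The event $\mathcal V_B$ that $\mathcal V$ holds with tight set $B$ occurs when this sum, at $\theta=X^{-1}Y_B$, is nonempty and equals $X^{\rm T}u$ for some $u\in[0,1]^p$. Changing variables to $\theta$ and $u$ gives, for every $\phi\ge0$,
$$\mathbb E[\phi(X)1_{\mathcal V_B}]=\int_{\mathbb R^p}\int_{[0,1]^p}\mathbb E\big[\phi(X)(\det X)^2\rho(X\theta)\,\omega_\theta(X^{\rm T}u)\big]\,du\,d\theta .$$
Put $l=\lfloor(p-2)/6\rfloor$. Since $\sum_B\mathbb P(\mathcal V_B)\le1$, it suffices to prove, for fixed nonzero $\theta,u$ and a standard Gaussian matrix $X$, that
$$\mathbb E[(\det X)^2/\tau(X)\mid X\theta,X^{\rm T}u]\le(48/l)\,\mathbb E[(\det X)^2\mid X\theta,X^{\rm T}u].\tag{7}$$

**Step 2. Reduction to blocks.** The Gaussian law, $\tau$ and $\det^2$ are invariant under orthogonal transformations on either side. We may therefore suppose that the conditioning fixes the first row and column. An orthogonal transformation of columns $2,\dots,p$, determined by the first row, makes $X_{1j}=0$ for $j\ge3$. Columns $3,\dots,p$ are then independent $\mathcal N(0,I_p-e_1e_1^{\rm T})$ vectors, independent of the first two.

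Choose $l$ disjoint blocks of six of these columns. Let $W_j$ be the $6\times6$ matrix obtained by projecting block $j$ onto the orthogonal complement of all other columns, in orthonormal coordinates. By the Schur complement formula, the corresponding six rows of $X^{-1}$ have Gram matrix $(W_j^{\rm T}W_j)^{-1}$. Every combination of these rows with a unit coefficient vector thus has norm at least $1/\|W_j\|_F$.

The matrix $X^{-1}-\Pi_VX^{-1}$ has rank at most five, so one such combination of its six corresponding rows vanishes. Consequently
$$\tau(X)\ge\sum_{j=1}^l\|W_j\|_F^{-2},\qquad\frac1{\tau(X)}\le\frac1{l^2}\sum_{j=1}^l\|W_j\|_F^2.\tag{8}$$

**Step 3. One block.** Condition on all columns outside block $j$. Then $(\det X)^2$ is a fixed multiple of $(\det W_j)^2$. The matrix $W_j$ is distributed as $S\Gamma$, where $S$ is a fixed contraction and $\Gamma$ is a standard Gaussian $6\times6$ matrix. The variable $\|\Gamma\|_F^2\sim\chi^2_{36}$ is independent of $\Gamma/\|\Gamma\|_F$, and $\det^2$ is homogeneous of degree 12. Hence
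$$\mathbb E[\|\Gamma\|_F^2(\det\Gamma)^2]=48\,\mathbb E(\det\Gamma)^2.$$
It follows that $\mathbb E[\|W_j\|_F^2(\det X)^2]\le48\,\mathbb E(\det X)^2$ under this conditioning. Combining this with (8) proves (7). ∎

### B.3 Proof of Theorem 1

Let the budget be $(k+1-\varepsilon)n$, where $k=0,1,2$ for parts (i), (ii), (iii). It suffices to bound each exceptional probability by $3\delta+o(1)$ for $\delta\in(0,1)$.

**Step 1. Many scenarios stay hidden.** Choose $y_0$ so that $q_0=\sup_{x\in\Theta}\mathbb P(Z^{\rm T}x>Y)\le\varepsilon/100$. At least $\varepsilon n/3$ scenarios receive at most $k$ evaluations. Append evaluations at the origin until each of these has exactly $k$, leaving the output unchanged. Let $U$ consist of those that remain hidden.

A first or second evaluation reveals a hidden scenario with conditional probability at most $q_0/(1-q_0)\le2q_0$. There are at most $2n$ such evaluations. By Chebyshev's inequality for martingales, they reveal at most $5q_0n$ scenarios with probability $1-o(1)$. Put $b=\lceil\varepsilon n/20\rceil$. With probability $1-o(1)$,
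$$|U|\ge5b,\qquad\#\{i:Y_i<0\}\le b/2.\tag{9}$$

We work on (9) and on the event $\mathcal E$ of Lemma 1. Define $\theta^{(1)}=\Psi(0)$. By (3), every SAA solution $\bar\theta$ satisfies
$$|\bar\theta|\le M_0d_n,\qquad|\theta^{(1)}-\bar\theta|\le C_1d_n^{3/2}\sqrt{\log n}=o(d_n).\tag{10}$$
A second use of (3), together with $d_n(\log n)^3\to0$, gives
$$|\theta-\bar\theta|\le C_1d_n^{3/2}\sqrt{\log n}\quad\Longrightarrow\quad|\Psi(\theta)-\bar\theta|\le Cd_n^{7/4}(\log n)^{3/4}=o(d_n^{3/2}).\tag{11}$$

Fix $\kappa$ with $(80\kappa)^{1/2}=\varepsilon\delta/20$. Say that an application of Lemma 3(iii) *fails* if $\Lambda\ge(\log n)^2$ and $\operatorname{dist}(\Psi(y),A)^2\le\kappa p\Lambda/n^2$. Its conditional probability of failure is at most
$$\omega_n=e^{-(\log n)^2/8}+(80\kappa)^{p/14}\le\varepsilon\delta/20+o(1).$$

**Step 2. Part (i).** Apply Lemma 3 to the final transcript with $y=0$ and a line through $\tilde\theta$. Lemma 2 gives $\Lambda\ge c|U|\ge cn$. Unless this application fails, $|\theta^{(1)}-\tilde\theta|\ge cd_n$. Part (i) follows from (10).

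**Step 3. The first evaluations.** Let $k\ge1$, and let $x_i$ be the decision at which scenario $i$ is first evaluated. Call $i$ *early* if at least $b$ scenarios are unevaluated just before that evaluation. All but at most $b$ scenarios are early.

Just before the first evaluation of an early scenario, apply Lemma 3 with $y=0$ and a line $A_i^0$ through $0$ and $x_i$. The current transcript determines this line, and $\Lambda\ge cb$. Unless the application fails,
$$\operatorname{dist}(\theta^{(1)},A_i^0)\ge cd_n.\tag{12}$$
The expected number of these failures is at most $n\omega_n$.

**Step 4. Part (ii).** By Markov's inequality, Step 3 has at most $b$ failures except with probability $\delta+o(1)$. At least $3b$ members of $U$ then satisfy $|x_i-\theta^{(1)}|\ge cd_n$.

Let $\bar\theta$ be the SAA solution nearest to $\tilde\theta$. We may suppose that $|\tilde\theta-\bar\theta|\le d_n^{3/2}$. By (10), these members of $U$ also satisfy $|x_i-\tilde\theta|\ge cd_n$. Apply Lemma 3 to the final transcript with $y=\tilde\theta$ and a line through $\tilde\theta$. Lemma 2 gives $\Lambda\ge cnd_n$. Unless this application fails, $|\Psi(\tilde\theta)-\tilde\theta|^2\ge cd_n^3$. Now (11) gives $|\tilde\theta-\bar\theta|\ge cd_n^{3/2}$.

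**Step 5. The second evaluations.** Let $k=2$ and $p/\log n\to\infty$, so that $n\omega_n\to0$. Just before the second evaluation of scenario $i$, the transcript determines a line $A_i$ through its two evaluation points. Apply Lemma 3 twice with this line:

- with the current transcript and $y=0$;
- with that transcript extended by one evaluation of every scenario at $0$, and $y=\Pi_\Theta\theta^{(1)}$.

The extended transcript determines $\theta^{(1)}$, which lies in $\Theta$ by (10). With probability $1-o(1)$, none of the applications here or in Step 3 fails. We work on this event.

Choose $4b$ early members of $U$ and label them $1,\dots,4b$ in reverse order of their second evaluations. Just before the second evaluation of $i$, each $j\le i$ is hidden and has $S_j\subseteq\{x_j\}$. Put $R_i=\sum_{j\le i}|x_j|$. The first application has $\Lambda\ge cR_i$, so
$$\operatorname{dist}(\theta^{(1)},A_i)^2\ge c_1pR_i/n^2\qquad\text{whenever }R_i\ge nd_n.\tag{13}$$

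For $i>b$, at least $b/2$ of the scenarios $j\le i$ stay hidden in the extended transcript, by (9). Lemma 2, (10) and (12) show that each contributes at least
$$\pi(\theta^{(1)};\{0,x_j\})\ge c\operatorname{dist}(\theta^{(1)},A_j^0)^2/|\theta^{(1)}|\ge cd_n.$$
The second application thus gives $\operatorname{dist}(\Psi(\theta^{(1)}),A_i)^2\ge cd_n^3$. Let $\bar\theta$ be any SAA solution and put $h_i=\operatorname{dist}(\bar\theta,A_i)$. By (10) and (11),
$$h_i^2\ge cd_n^3\qquad(b<i\le4b).\tag{14}$$

**Step 6. Overlooked pieces.** We claim that
$$\sum_{i=b+1}^{4b}\frac{h_i^2}{|x_i-\bar\theta|}\ge\frac{cp}{\log n}.\tag{15}$$
Set $C_2=\max\{1,4C_1^2/c_1\}$.

Suppose first that $R_{3b}\le C_2nd_n\log n$. Then $\sum_{i\le3b}|x_i-\bar\theta|\le Cnd_n\log n$. By (14) and Cauchy–Schwarz, the terms with $b<i\le3b$ sum to at least $cd_n^3b^2/(nd_n\log n)\ge cp/\log n$.

Otherwise, (10) and (13) give $h_i^2\ge c_1pR_i/(4n^2)$ for $i>3b$. Since $|x_i|/R_i\le\log(R_i/R_{i-1})$,
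$$\sum_{i=3b+1}^{4b}\frac{|x_i-\bar\theta|}{R_i}\le\log\frac{R_{4b}}{R_{3b}}+\frac{bM_0d_n}{R_{3b}}\le2\log n.$$
Cauchy–Schwarz gives $\sum_{i>3b}R_i/|x_i-\bar\theta|\ge b^2/(2\log n)$. This proves (15) in the second case.

**Step 7. Failure of optimality.** Apply Lemma 3 to the final transcript with $y=\tilde\theta$. On the preceding events, if $\tilde\theta$ is an SAA solution, then it is interior. Moreover, Lemma 2 and (15) give $\Lambda\ge\Lambda_n:=cp/\log n\to\infty$. By Lemma 3(i), it remains to prove that
$$\mathbb P\{\tilde\theta\text{ minimizes }\mathcal L\text{ over }\mathbb R^p,\ m>\Lambda_n/2\}\to0.\tag{16}$$

Let $X$ have as rows the slopes of the scenarios tight at $\tilde\theta$. A hidden scenario is tight with conditional probability zero, so the transcript determines $X$ almost surely. On the event in (16), $\mathcal V$ holds and $X=\hat X$. Optimality then requires
$$u:=-(X^{-1})^{\rm T}nG(\tilde\theta)\in[0,1]^p.$$

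By Proposition 1, the event that $\mathcal V$ holds and $\tau(\hat X)<p\Lambda_n^{-1/2}$ has probability at most $C\Lambda_n^{-1/2}$. Suppose instead that $X$ is square and invertible, $\tau(X)\ge p\Lambda_n^{-1/2}$, and $m>\Lambda_n/2$. These conditions are $\mathcal G'$-measurable. Given $\mathcal G'$, the vector $u$ is Gaussian, and its covariance has trace at least $m\tau(X)/2$. One of its coordinates has variance at least $\Lambda_n^{1/2}/4$. That coordinate lies in $[0,1]$ with probability at most $\Lambda_n^{-1/4}$. This proves (16) and part (iii). ∎

## Appendix C. Screening methods

We bound the number of evaluations by $(k+C\varepsilon)n$ and the failure probability by $C\delta+o(1)$, with these two constants independent of $\varepsilon$ and $\delta$. Rescaling gives the theorems. Constants in error bounds may depend on $\varepsilon$ and $\delta$.

A run that would exceed its budget or leave $\Theta$ stops and returns an arbitrary decision. With probability $1-o(1)$, all the Gaussian directions have norm $O(\sqrt{\log n})$. On the events used below, every screening point is then within $o(1)$ of $\theta^*$ and is feasible.

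### C.1 Auxiliary results

Let $\ell(\theta)=\alpha+\gamma^{\rm T}\theta$ denote the difference between two pieces of a scenario. If $\gamma=0$, then almost surely $\alpha\ne0$, so the two pieces never tie and this pair can be ignored. Otherwise we call $\{\ell=0\}$ a *wall*. Its distance from $\theta$ is $|\ell(\theta)|/|\gamma|$. For fixed $\gamma\ne0$ and $u\sim\mathcal N(0,I_p/p)$,
$$\sup_{x\in\mathbb R}\mathbb P\{|\gamma^{\rm T}u-x|\le t|\gamma|\}\le\sqrt p\,t.\tag{17}$$

Let $u$ be independent of the scenario. For all $\theta,\theta'$, all $r,t>0$ and every unit vector $v$,
$$\mathbb P\{|\ell(\theta)|\le t|\gamma|\}\le C\sqrt p\,t,\tag{18}$$
$$\mathbb E\big[\{1+(v^{\rm T}\gamma)^2\}1\{|\ell(\theta)|\le r|\gamma^{\rm T}u|\}\big]\le Cr,\tag{19}$$
$$\mathbb E\big[|\gamma|^21\{\ell(\theta')\le0\le\ell(\theta)\}\big]\le Cp|\theta-\theta'|,\tag{20}$$
$$\mathbb E\big[|\gamma|^21\{\ell(\theta')+r|\gamma^{\rm T}u|\le0\le\ell(\theta)\}\big]\le Cp|\theta-\theta'|^2/r.\tag{21}$$

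To prove these bounds, condition on $(\gamma,u)$ and use the bounded density of $\alpha$. The first three then follow from Cauchy–Schwarz and the bounds $\mathbb E|\gamma|^4\le Cp^2$, $\mathbb E(v^{\rm T}\gamma)^4\le C$ and $\mathbb E_u|\gamma^{\rm T}u|\le|\gamma|/\sqrt p$. In (21), $\alpha$ lies in an interval of length at most $(|\gamma^{\rm T}(\theta-\theta')|-r|\gamma^{\rm T}u|)_+$. By (17), the mean of this length over $u$ is at most $\sqrt p\,\{\gamma^{\rm T}(\theta-\theta')\}^2/(r|\gamma|)$. Multiplying by $|\gamma|^2$ and taking expectations gives (21).

**Lemma 4.** *Fix $I\subseteq\{1,\dots,n\}$. With probability at least $1-C/n$, all slopes have squared norm at most $C(p+\log n)$, and the following holds. For every ordered pair of pieces and every event $A$ of a form appearing in (18)–(21),*
$$\sum_{i\in I}1_{A}(i)\le2|I|\,\mathbb P(A)+Cp\log n,\qquad\sum_{i\in I}\omega_i1_A(i)\le2|I|\,\mathbb E[\omega1_A]+C(p\log n)^2.$$
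*Here $\omega$ is $|\gamma|^2$ or $(v^{\rm T}\gamma)^2$, and the bounds hold simultaneously over $\theta,\theta',r,t$ and unit $v$.*

*Proof.* The slope bound follows from a sphere net and a union bound. The relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) implies the following. For a class of sets of VC dimension $\nu\ge1$ and at most $n$ i.i.d. observations, with probability at least $1-1/n$ every count is at most twice its mean plus $C\nu\log n$.

The sets $A$ and $A\cap\{\omega>x\}$ are Boolean combinations of at most four halfspaces in the variables $(\alpha,\gamma,|\gamma|,|\gamma^{\rm T}u|)$. They form a class of VC dimension $O(p)$. This proves the first bound. Integrating the bound for $A\cap\{\omega>x\}$ over $0\le x\le C(p+\log n)$ proves the second. ∎

In particular, on an event that depends only on the sample,
$$\#\{\text{walls of scenarios in }I\text{ within distance }t\text{ of }\theta\}\le C(|I|\sqrt p\,t+p\log n)\quad\text{for all }\theta,t.\tag{22}$$
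From now on we work on $\mathcal E$ and on the event of Lemma 4 for $I=\{1,\dots,n\}$.

**Lemma 5.** *Suppose $\hat\theta\in\mathcal C$ and $n^{-1}\sum_{i\notin F}|g_i(\theta)-c_i|^2\le V$ for every $\theta\in\mathcal C$. The subroutine (5) uses at most $\varepsilon n+C(|F|+1)\log n$ evaluations. With expectation over its sampled indices,*
$$\mathbb E|\theta_T-\hat\theta|^2\le C\{V/(\varepsilon n)+a_n^2\}.$$

*Proof.* The count follows from $\sum_tb_t\le\varepsilon n+T$. Estimator (5) is unbiased for $G(\theta)$, with mean squared error at most $V/b_t$. By (2), the quantities $e_t=\mathbb E|\theta_t-\hat\theta|^2$ satisfy $e_t\le q^2e_{t-1}+Ca_n^2+\eta^2V/b_t$. Choose $T$ so that $q^T\le1/n$, and use $\sum_tq^{2(T-t)}/b_t\le\{\varepsilon n(1-q)^2\}^{-1}$. ∎

**Lemma 6.** *Suppose a piece $f$ of a scenario is active at $x$ and at $2w-x$. If another piece $f+\ell$ satisfies $\ell(y)\ge0$, then*
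$$\max\{|\ell(x)|,|\ell(y)|\}\le2|\gamma^{\rm T}(w-y)|.$$

*Proof.* Since $\ell(x)\le0$ and $\ell(2w-x)\le0$, we have $\ell(w)\le\ell(x)/2\le0\le\ell(y)$. Also $\ell(y)-\ell(w)=\gamma^{\rm T}(y-w)$. ∎

**Lemma 7.** *Let $\rho\ge a_n$ be deterministic with $np\rho^2\log n\to0$. Suppose a method has found a center $z$, a set $F$, and a piece $f_i$ of each scenario $i\notin F$. Assume that $|z-\hat\theta|<\rho$ and that $Q_i=f_i$ near $\hat\theta$ for every $i\notin F$. Then, except with probability $o(1)$, a further $C|F|\log n+o(n)$ evaluations find $\hat\theta$.*

*Proof.* Put $\mathcal B=\mathbb B(z,\rho)$. Evaluate each $i\in F$ at $z$ and call the answer $f_i$. Also evaluate it at $z\pm2\sqrt p\rho u$ for $\lceil2\log_2n\rceil$ fresh directions $u\sim\mathcal N(0,I_p/p)$. Let $F'$ consist of the scenarios with some answer other than $f_i$.

If $Q_i\ne f_i$ somewhere on $\mathcal B$, some piece $f_i+\ell$ has $\ell(z)>-\rho|\gamma|$. By (17), each direction then puts $i$ in $F'$ with probability at least $1/2$. Except with probability $1/n$, we thus have $Q_i=f_i$ on $\mathcal B$ for all $i\in F\setminus F'$. Conversely, a direction puts $i$ in $F'$ only if some wall satisfies $|\ell(z)|\le2\sqrt p\rho|\gamma^{\rm T}u|$. Since $\sqrt p\gamma^{\rm T}u/|\gamma|$ is standard normal, (22) gives $\mathbb E|F'|\le Cn\sqrt p\rho\log n$.

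Now use multicut iterations, as in Birge and Louveaux (1988). Start with the model $f_i$ for each scenario. Compute the least-norm minimizer $w$ of the average model over $\mathcal B$, and evaluate all of $F'$ at $w$. Whenever a returned piece exceeds its model at $w$, replace that model by the maximum of the two. Repeat until no model changes.

A model changes at most $K$ times, and only if its scenario has a wall meeting $\mathcal B$. By (22), there are at most $Cn\sqrt p\rho$ rounds. Their expected cost is $O(n^2p\rho^2\log n)=o(n)$, and Markov's inequality gives the stated count.

Let $\mathcal L'$ be $\mathcal L$ with $Q_i$ replaced by $f_i$ for $i\notin F$. The final average model is at most $\mathcal L'$ on $\mathcal B$ and equals it at $w$. Hence $w$ is the least-norm minimizer of $\mathcal L'$ over $\mathcal B$. The convex functions $\mathcal L'$ and $\mathcal L$ agree near $\hat\theta$, which is interior to $\mathcal B$. Thus $\hat\theta$ minimizes $\mathcal L'$ and has locally least norm among its minimizers. Convexity of the set of minimizers gives $w=\hat\theta$. ∎

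### C.2 Proof of Theorem 2

For the pilot, Lemma 5 applies with $V=n^{-1}\sum_i\max_j|\beta_{ij}|^2$, whose mean is at most $Cp$. Markov's inequality gives a constant $M$ such that $|z_0-\hat\theta|\le Md_n$ outside a further event of probability $\delta$. This proves the case $k=0$. We use this $M$ in Algorithm 1 and work on the event $|z_0-\hat\theta|\le Md_n$.

For $k=1$, the difference $\ell$ between the pieces returned at $\theta$ and at $z_0$ satisfies $\ell(z_0)\le0\le\ell(\theta)$. Lemma 4 and (20) give $V\le C(pd_n+na_n^2)$. Lemma 5 bounds the mean squared error by $C(d_n^3+a_n^2)\le Cd_n^3$.

For $k=2$, a flagged scenario has a wall with $|\ell(z_0)|\le r|\gamma^{\rm T}u_i|$. Lemma 4 and (19) give $|F|\le C\varepsilon n/\log n$ for large $n$. Suppose an unflagged scenario has common piece $f_i$ and returns $f_i+\ell$ at $\theta$. Then $\ell(z_0)+r|\gamma^{\rm T}u_i|\le0\le\ell(\theta)$. Lemma 4 and (21) give
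$$V\le C(pd_n^2/r+na_n^2)\le Cna_n^2.$$
Lemma 5 bounds the mean squared error by $Ca_n^2$, at a total cost of at most $(2+C\varepsilon)n$ evaluations. Markov's inequality completes both cases. ∎

### C.3 Proof of Theorem 3

*Part (i).* Run Algorithm 1 with $k=2$. Choose $\rho=M'a_n$, with $M'\ge1$, so that $|z_2-\hat\theta|<\rho$ outside a further event of probability $\delta$. Evaluate every unflagged scenario at $2z_2-z_0$, and add it to $F$ if the answer changes. Each added scenario has a wall within $2Md_n$ of $z_0$. By (22), there are $O(p\sqrt n)=o(n/\log n)$ of them.

For a remaining scenario, the common piece $f_i$ is active at $z_0\pm ru_i$, hence at $z_0$, and also at $2z_2-z_0$. Unless $Q_i=f_i$ near $\hat\theta$, some other piece $f_i+\ell$ has $\ell(\hat\theta)\ge0$. Lemma 6 then gives
$$r|\gamma^{\rm T}u_i|\le|\ell(z_0)|\le2\rho|\gamma|.$$

This condition does not involve $z_2$, and the directions are independent of the sample and $z_0$. By (22) and (17), the conditional expected number of walls satisfying it is at most
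$$Cn\sqrt p\rho\cdot\frac{\sqrt p\rho}r=O\{p^3(\log n)^3/n\}=o(1).$$
The same calculation gives $np\rho^2\log n\to0$. Lemma 7 with $z=z_2$ completes part (i).

*Part (ii).* Run Algorithm 2. Here $p=o(\log n)$, and $\tilde O$ suppresses powers of $\log n$. In addition to the earlier events and $|z_0-\hat\theta|\le Md_n$, impose Lemma 4 for each group and (1) for the first $\lceil n^{0.9}\rceil$ scenarios. This costs probability $o(1)$. Put $\sigma_s^2=r_s/(nL)$. For large $n$,
$$n^{-0.02}\le r_s\le n^{-0.01},\qquad n^{-0.52}\le\sigma_s\le n^{-0.505}.$$

**Step 1. The Newton step.** The subsample version of (1) and the Lipschitz Hessian give $\|\hat H-H\|_F=\tilde O(n^{-0.3})$. Thus $\hat H^{-1}$ has bounded operator norm. By (2) and (3),
$$|z_0-\hat H^{-1}G(z_0)-\hat\theta|=\tilde O(n^{-3/4}).\tag{23}$$

**Step 2. Unprocessed groups.** Put $D_i=g_i(z_0)-g_i(x_i)$. When $w_s$ is computed, groups $s,\dots,L$ contribute
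$$\zeta_s=\frac1n\sum_{i\in I_s\cup\dots\cup I_L}(\chi_i/\varepsilon-1)D_i$$
to the error $n^{-1}\sum_ic_i-G(z_0)$. A nonzero $D_i$ is the slope of a wall with $|\ell(z_0)|\le|\gamma^{\rm T}(x_i-z_0)|$. Lemma 4, (19) and $\sum_{s'\ge s}r_{s'}\le2r_s$ therefore give
$$\sum_{i\in I_s\cup\dots\cup I_L}(v^{\rm T}D_i)^2\le Cnr_s/L\qquad(|v|=1).$$
The marks are independent of the sample, the pilot and the directions. Hoeffding's inequality over the marks gives
$$\mathbb P_\chi\{|v^{\rm T}\zeta_s|>x\sigma_s\}\le2e^{-cx^2}\qquad(|v|=1,\ x>0).\tag{24}$$
In particular, $\max_s|\zeta_s|=\tilde O(n^{-0.505})$ with probability $1-o(1)$.

**Step 3. Processed groups.** Let $t=n^{-0.49}$. Call scenario $i$ *close* if one of its walls is within $2t$ of both $z_0$ and $x_i$. By (22) and (17), the expected number of close scenarios, given the sample and $z_0$, is at most $Cnpt^2/r_L=\tilde O(n^{0.04})$. With probability $1-o(1)$ there are at most $n^{0.05}$.

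We prove by induction on $s$ that
$$|w_s-\hat\theta+\hat H^{-1}\zeta_s|\le n^{-0.7},\qquad|w_s-z_0|\le t.\tag{25}$$
Suppose (25) holds for the earlier groups. By Lemma 6 with $y=z_0$, a scenario in one of these groups can have $c_i\ne g_i(z_0)$ only if it is close. These groups thus contribute $\tilde O(n^{-0.95})$ to $n^{-1}\sum_ic_i-G(z_0)$, uniformly in $s$. Together with (23), this gives the first bound in (25). The second follows from Step 2 and $|z_0-\hat\theta|\le Md_n$.

**Step 4. No relevant piece is overlooked.** For a wall of a scenario $i\in I_s$, let $\Delta$ be the larger of its distances from $\hat\theta$ and from $x_i$. Suppose $i\notin F$ and $Q_i$ does not equal its common piece near $\hat\theta$. By Lemma 6 and (25), some wall of $i$ satisfies
$$\Delta\le2|\gamma^{\rm T}\hat H^{-1}\zeta_s|/|\gamma|+\sigma_s.\tag{26}$$

The quantities $\Delta$, $\gamma$ and $\hat H$ do not depend on the marks. If $(j-1)\sigma_s\le\Delta<j\sigma_s$ for an integer $j\ge1$, then (24) bounds the probability of (26) over the marks by $Ce^{-cj^2}$. By (22) and (17), the expected number over the directions of walls in group $s$ with $\Delta<j\sigma_s$ is at most
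$$C\Big(\frac nL\sqrt p\,j\sigma_s+p\log n\Big)\frac{\sqrt p\,j\sigma_s}{r_s}\le\frac{Cj^2p}{L^2}.$$
Summing over $j$ and $s$ bounds the expected number of walls satisfying (26), on the imposed events, by $Cp/L$. This tends to zero because $p=o(\log n)$.

**Step 5. Completion.** Every flagged scenario has a wall within $r_1\max_i|u_i|+2t$ of $z_0$. Thus (22) gives $|F|=\tilde O(n^{0.99})$. By Step 2 and (25), $|w_1-\hat\theta|<\rho:=n^{-0.504}$. Moreover, $\rho\ge a_n$ and $np\rho^2\log n\to0$. Lemma 7 returns $\hat\theta$ after $o(n)$ further evaluations.

The pilot and the marked scenarios use $2\varepsilon n+o(n)$ evaluations with probability $1-o(1)$. The matrix $\hat H$ and the resets use $o(n)$, and the two screening passes use $2n$. This proves part (ii). ∎

## References

Agarwal, A. and Bottou, L. (2015). A lower bound for the optimization of finite sums. *International Conference on Machine Learning*.

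Birge, J. R. and Louveaux, F. V. (1988). A multicut algorithm for two-stage stochastic linear programs. *European Journal of Operational Research* 34, 384–392.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

Chen, X., Fu, O., Tu, J. and Zhang, Y. (2026). Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534.

Chernozhukov, V., Fernández-Val, I. and Melly, B. (2022). Fast algorithms for the quantile regression process. *Empirical Economics* 62, 7–33.

Cunto, W. and Munro, J. I. (1989). Average case selection. *Journal of the ACM* 36, 270–279.

Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S. and Ye, G. (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

Floyd, R. W. and Rivest, R. L. (1975). Expected time bounds for selection. *Communications of the ACM* 18, 165–172.

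Friedlander, M. P. and Schmidt, M. (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing* 34, A1380–A1405.

Frostig, R., Ge, R., Kakade, S. M. and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *Conference on Learning Theory*.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *Advances in Neural Information Processing Systems*.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30, 838–855.

Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. *Statistical Science* 12, 279–300.

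Song, Y. and Luedtke, J. (2015). An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse. *SIAM Journal on Optimization* 25, 1344–1367.

Tao, T. and Vu, V. (2010). Random matrices: universality of ESDs and the circular law. With an appendix by M. Krishnapur. *Annals of Probability* 38, 2023–2065.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*.
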